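\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}

\begin{document}

\begin{abstract}
Arnold and Villasenor conjectured that the sum of $n$ independent and identically distributed half-normal random variables is distributed as $(n!)^{1/n}$ times their maximum. Okamura showed that this is false for $n \ge 3$.
We prove that the conjecture holds as a stochastic inequality for every $n$, even if the variables are given different or random scales, and we determine the cases of equality.
The constant is optimal.
For the densities proportional to $\exp(-x^{\beta})$ on $(0,\infty)$, the inequality holds for all $n$ if and only if $\beta \le 2$.
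\end{abstract}

\title[The sum and the maximum of half-normal variables]{A sharp stochastic inequality between the sum and the maximum of half-normal random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

For positive random variables $X_1, \dots, X_n$, write $S_n$ for their sum and $M_n$ for their maximum, and put $C_n \coloneqq (n!)^{1/n}$.
For independent and identically distributed (i.i.d.) half-normal variables, Arnold and Villasenor \cite{AV} proved that
\begin{equation}\label{eq:AV}
S_n = C_n M_n \quad \textup{in distribution}
\end{equation}
when $n=2$, and conjectured the same for $n \ge 3$.
Okamura \cite{Ok} refuted this.
His theorem concerns i.i.d.\ variables with a positive density $f$ such that $f(x) \sim c_1 x^{\alpha-1}$ at $0$ and $-\log f(x) \sim c_2 x^{\beta}$ at $\infty$.
For $\alpha = 1$, it states that $S_n$ is not distributed as any multiple of $M_n$ if
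\begin{equation}\label{eq:Ok}
n^{1-1/\beta} < C_n .
\end{equation}
His argument is asymptotic, and it separates the two sides of \eqref{eq:AV} only far out in the tail.

In this note we ask how far this conclusion can be strengthened.
For half-normal variables and $n \ge 3$, it turns out that the distribution functions of the two sides of \eqref{eq:AV} differ at \emph{every} positive point, always in the same direction.
The variables need not be identically distributed.

\begin{Thm}\label{thm:main}
Let $n \ge 2$ and $X_i = \sigma_i |Z_i|$, where $Z_1, \dots, Z_n$ are independent standard normal variables and $(\sigma_1, \dots, \sigma_n)$ is a random vector in $(0,\infty)^n$ independent of $(Z_1, \dots, Z_n)$. Then
\begin{equation}\label{eq:main}
P(S_n \le C_n x) \ge P(M_n \le x), \quad x > 0.
\end{equation}
If $n = 2$ and $\sigma_1 = \sigma_2$ almost surely, then equality holds for every $x>0$.
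In all other cases the inequality is strict for every $x > 0$.
\end{Thm}

In geometric terms, a centered Gaussian measure with independent coordinates gives at least as much mass to a centered $\ell_1$-ball as to the centered $\ell_\infty$-ball of the same volume.
The theorem covers independent variables whose densities $f_i$ are such that $f_i(\sqrt{x})$ is completely monotone (see \cite[Theorem 2]{ENT}). Examples are the exponential, half-Cauchy and half-$t$ distributions.
For i.i.d.\ exponential variables, \eqref{eq:main} is the integer case of Alzer's lower bound for the incomplete gamma function \cite{Al}.
Apart from \cite{AV, Ok}, that is the closest earlier result we know.

The next two theorems show the limits of such an improvement.
The first identifies the constants $C$ for which the distribution functions of $S_n$ and $CM_n$ never meet on $(0,\infty)$.

\begin{Thm}\label{thm:const}
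Let $n \ge 3$ and let $X_1, \dots, X_n$ be i.i.d.\ half-normal. Then
\begin{equation}\label{eq:two}
P(S_n \le \sqrt{n}\, x) < P(M_n \le x) < P(S_n \le C_n x), \quad x > 0.
\end{equation}
If $\sqrt{n} < C < C_n$, then $P(S_n \le Cx) - P(M_n \le x)$ is negative for small $x>0$ and positive for large $x$.
\end{Thm}

For $n=2$ the constants $\sqrt n$ and $C_n$ coincide, and the two bounds collapse to the identity of \cite{AV}.
The non-strict form of the first inequality in \eqref{eq:two} is known. It follows from the theorem of Schechtman and Schmuckenschl\"ager \cite{SS} that, among symmetric convex bodies in John's position, the cube maximizes the Gaussian measure of every dilate.

\begin{Thm}\label{thm:beta}
Let $\beta>0$ and let the $X_i$ be i.i.d.\ with density proportional to $\exp(-x^{\beta})$ on $(0,\infty)$.
Then \eqref{eq:main} holds for all $n \ge 2$ if and only if $\beta \le 2$.
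If $\beta \ge 3$, then for every $n \ge 2$ it fails for all small $x > 0$.
\end{Thm}

If $\beta \ge 3$ and \eqref{eq:Ok} holds, for instance if $\beta = 3$ and $n \ge 12$, then the tail estimate of \cite{Ok} gives the strict form of \eqref{eq:main} for large $x$, so the two distribution functions cross.
Hence Okamura's theorem cannot be turned into an inequality in its full generality.

The proof of Theorem \ref{thm:main} has two steps.
For equal scales, we study the ratio of the densities of $S_n/C_n$ and $M_n$ through a convexity property of the Gaussian measure of a regular simplex, which is proved by induction on the dimension.
We then show by a second moment inequality that equal scales are the worst case.

\section{Proofs}

Let $c \coloneqq \sqrt{2/\pi}$, let $f(x) \coloneqq c e^{-x^2/2}$ be the standard half-normal density, and let $F$ be its distribution function.
For $j \ge 0$, let $D$ be uniformly distributed on $\{v \in [0,\infty)^{j+1} \colon \sum_i v_i = 1\}$ and let $T_j \coloneqq |D|^2 - 1/(j+1) \ge 0$, where $|\cdot|$ is the Euclidean norm.
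For $z \ge 0$, define
\[ L_j(z) \coloneqq E\left[e^{-zT_j/2}\right], \quad b_j(z) \coloneqq -\frac{2L_j'(z)}{L_j(z)}, \quad H_j(z) \coloneqq j - z b_j(z). \]
These functions are smooth on $[0,\infty)$, and $b_0 = H_0 = 0$.
The values $b_j$ and $-2b_j'$ are the mean and the variance of $T_j$ under an exponentially tilted law. Hence, for $j \ge 1$,
\begin{equation}\label{eq:b0}
b_j > 0, \quad b_j' < 0, \quad b_j(0) = E[T_j] = \frac{j}{(j+1)(j+2)}.
\end{equation}
The density of a sum of $n$ independent standard half-normal variables is
\begin{equation}\label{eq:pn}
p_n(y) = \frac{c^n}{(n-1)!}\, e^{-y^2/(2n)}\, G_{n-1}(y), \quad \textup{where } G_j(y) \coloneqq y^j L_j(y^2).
\end{equation}
Up to constant factors, $G_j$ is the Gaussian measure of a dilated regular simplex. The recursion for it in the next lemma is classical; see Godwin \cite{Go}.

\begin{Lem}\label{lem:rec}
Let $j \ge 1$ and $a_j \coloneqq 1/(j(j+1))$. Then
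\begin{equation}\label{eq:G}
G_j'(y) = j e^{-a_j y^2/2} G_{j-1}(y), \qquad H_j(z) = j e^{-a_j z/2} \frac{L_{j-1}(z)}{L_j(z)} > 0.
\end{equation}
The function $\lambda_j \coloneqq -2H_j'/H_j$ satisfies
\begin{equation}\label{eq:rec}
\lambda_j + b_j = a_j + b_{j-1}, \qquad H_{j-1} = H_j - 1 + (a_j - \lambda_j) z.
\end{equation}
\end{Lem}

\begin{proof}
Differentiate $p_n(y) = \int_0^y f(y-u) p_{n-1}(u)\,du$.
Since $f'(x) = -xf(x)$ and $E[X_n \mid S_n] = S_n/n$, we get $p_n'(y) = c p_{n-1}(y) - y p_n(y)/n$.
By \eqref{eq:pn} with $n = j+1$, this is the first formula of \eqref{eq:G}.
The second follows from $G_j'(y) = y^{j-1} L_j(y^2) H_j(y^2)$.
Its logarithmic derivative is the first formula of \eqref{eq:rec}, and multiplying that by $z$ gives the last one.
\end{proof}

The maximum is described by the case $j=1$. Put
\[ \varphi(z) \coloneqq L_1(2z) = \int_0^1 e^{-zu^2/2}\,du, \quad b(z) \coloneqq 2b_1(2z), \quad \varepsilon(z) \coloneqq H_1(2z). \]
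Then $F(x) = cx\varphi(x^2)$, the function $b = -2\varphi'/\varphi$ decreases strictly from $b(0) = 1/3$, and
\begin{equation}\label{eq:eps}
\varepsilon(z) = 1 - zb(z) = \frac{e^{-z/2}}{\varphi(z)}, \qquad \varepsilon' = -\frac{\varepsilon (1-b)}{2}.
\end{equation}

We begin with equal scales. Two auxiliary results, Lemmas \ref{lem:shape} and \ref{lem:fact}, are proved at the end of the section.

\begin{Prop}\label{prop:iid}
Let the $X_i$ be i.i.d.\ standard half-normal, and let $\Delta(x) \coloneqq P(S_n \le C_n x) - P(M_n \le x)$.
Then $\Delta = 0$ if $n = 2$, and $\Delta > 0$ on $(0,\infty)$ if $n \ge 3$.
\end{Prop}

\begin{proof}
Write $d \coloneqq n-1$ and $\gamma \coloneqq C_n^2$.
We have $\Delta(0) = \Delta(\infty) = 0$. By \eqref{eq:pn},
\[ \Delta'(x) = nF(x)^{d} f(x) \left(R(x^2) - 1\right), \quad \textup{where } R(z) \coloneqq \frac{e^{-\gamma z/(2n)} L_d(\gamma z)}{e^{-z/2} \varphi(z)^d}. \]
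If $n = 2$, then $R = 1$, which is the identity of \cite{AV}.

\smallskip
\emph{The case $n = 3$.}
Here $3.3 < \gamma < 10/3$.
Let $W \coloneqq \gamma(T_2 + 1/3)$ and $V \coloneqq 1 + U_1^2 + U_2^2$, where $U_1, U_2$ are independent and uniform on $[0,1]$.
Then $R(z) - 1$ has the sign of
\[ \Psi(z) \coloneqq E\left[e^{-zW/2}\right] - E\left[e^{-zV/2}\right] = \int e^{-zq/2} g(q)\,dq, \]
where $g \coloneqq g_W - g_V$ is the difference of the densities.
Measuring circular arcs inside an equilateral triangle and inside a square, we find
\begin{align*}
g_W(q) &= \frac{2\pi - 6\arctan\sqrt{(6q/\gamma - 3)_+}}{\sqrt{3}\,\gamma}, && \gamma/3 < q < \gamma,\\
g_V(q) &= \frac{\pi}{4} - \arctan\sqrt{(q-2)_+}, && 1 < q < 3.
\end{align*}
Thus $g$ is negative on $(1,\gamma/3)$, continuous on $(\gamma/3,\gamma)$, non-increasing on $(\gamma/3,2)$, and positive on $[3,\gamma)$.
On $(2,3)$,
\[ 2g'(q) = \frac{1}{(q-1)\sqrt{q-2}} - \frac{\sqrt{2/\gamma}}{(q-\gamma/3)\sqrt{q-\gamma/2}} > 0, \]
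because $\gamma/2 < 2$, $\sqrt{2/\gamma} < 4/5$ and $(q-1)/(q-\gamma/3) < 9/8$.
Hence $g$ changes sign at most three times.
By the rule of signs for Laplace transforms \cite[Part V, Chapter 1]{PS}, $\Psi$ has at most three real zeros.

Now $\Psi(0) = 0$ and $2\Psi'(0) = 5/3 - \gamma/2 > 0$.
Also $\Psi(z) > 0$ as $z \to -\infty$, since $g > 0$ on $[3,\gamma)$.
So $\Psi$ has a negative zero, and therefore at most one positive zero.
Thus $\Delta'$ is positive near $0$ and vanishes at most once on $(0,\infty)$.
By Rolle's theorem, $\Delta > 0$ on $(0,\infty)$.

\smallskip
\emph{The case $n \ge 4$.}
We have $R(0) = 1$ and $(\log R)' = d(b - B)/2$, where
\[ B(z) \coloneqq \theta + \frac{\gamma}{d}\, b_d(\gamma z), \qquad \theta \coloneqq \frac{\gamma/n - 1}{d}. \]
Suppose that $\Delta \le 0$ at some positive point.
Then $\Delta$ attains its minimum at some $x > 0$.
At $z = x^2$ we have $R(z) = 1$ and $R'(z) \ge 0$, so $B(z) \le b(z)$.
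It therefore suffices to prove the following two claims.
\begin{itemize}
\item[(a)] If $z \ge 5$, then $B(z) > b(z)$.
\item[(b)] If $0 < z \le 5$ and $B(z) \le b(z)$, then $R(z) > 1$.
\end{itemize}
By \eqref{eq:b0} and Lemma \ref{lem:fact},
\begin{equation}\label{eq:par}
B(0) = \frac{1}{d}\left(\frac{2\gamma}{n+1} - 1\right) \le 0.32, \qquad \theta \ge 0.135 - \frac{0.188}{d} > 0.072.
\end{equation}
We truncate the alternating series $\varphi(5) = \sum_{k \ge 0} (-5/2)^k/(k!\,(2k+1))$ after $k = 8$ and after $k = 9$. With \eqref{eq:eps}, this gives
\begin{equation}\label{eq:five}
0.546 < \varphi(5) < 0.547, \quad 0.15 < \varepsilon(5) < 0.151, \quad 0.169 < b(5) < 0.17.
\end{equation}

We prove (a).
By Lemma \ref{lem:shape} (i), $H_d(z) \le d e^{-a_d z/3}$.
Since $a_d \gamma = \theta + 1/d$,
\[ z(B(z) - b(z)) = \theta z + \varepsilon(z) - \frac{H_d(\gamma z)}{d} \ge \theta z + \varepsilon(z) - e^{-(\theta + 1/d)z/3}. \]
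The function $\varepsilon$ is convex by Lemma \ref{lem:shape} (ii), and $-\varepsilon'(5) < 0.063 < \theta$ by \eqref{eq:eps} and \eqref{eq:five}.
Hence the right-hand side is increasing on $[5,\infty)$.
By \eqref{eq:par} and \eqref{eq:five}, its value at $z=5$ exceeds
\[ 0.825 - 0.94\, t - \exp(-0.225 - 1.35\, t), \quad \textup{where } t = 1/d \in (0,1/3]. \]
This expression is concave in $t$. It is positive at $t = 0$ and at $t = 1/3$, since $e^{-0.225} < 0.8$ and $e^{-0.675} < 0.51$.
This proves (a).

We prove (b). For $0 \le t \le z$, let
\[ \ell_z(t) \coloneqq \sqrt{0.32} + t\,\tau(z), \quad \textup{where } \tau(z) \coloneqq \frac{\sqrt{b(z)} - \sqrt{0.32}}{z}. \]
By Lemma \ref{lem:shape} (iii), $\sqrt{B - \theta}$ is convex. Hence so is $\sqrt{B}$, which is the Euclidean norm of $(\sqrt{\theta}, \sqrt{B-\theta})$.
If $B(z) \le b(z)$, then \eqref{eq:par} gives $\sqrt{B} \le \ell_z$ on $[0,z]$, and so
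\[ \frac{2}{d}\log R(z) = \int_0^z (b(t) - B(t))\,dt \ge \int_0^z \left(b(t) - \ell_z(t)^2\right)dt \eqqcolon \Phi(z). \]
We have $\Phi(+0) = 0$ and $\Phi'(z) = -2\tau'(z) \int_0^z t\,\ell_z(t)\,dt$.
The function $z^2\tau'(z) = z(\sqrt{b})'(z) - \sqrt{b(z)} + \sqrt{0.32}$ is negative near $0$. It is increasing, because $\sqrt{b}$ is strictly convex by Lemma \ref{lem:shape} (iii).
Hence $\Phi$ first increases and afterwards can only decrease, so it is enough to check that $\Phi(5) > 0$.
By \eqref{eq:five},
\[ \Phi(5) = -2\log\varphi(5) - \frac{5}{3}\left(0.32 + \sqrt{0.32\, b(5)} + b(5)\right) > 1.2066 - 1.2055 > 0. \]
This proves (b).
\end{proof}

We now turn to unequal scales.
The simplex $K \coloneqq \{y \in [0,\infty)^n \colon \sum_i y_i \le C_n\}$ has volume $1$.

\begin{Lem}\label{lem:pair}
Let $t \in (0,\infty)^n$ with $t_1 > t_2$, and let $Y$ have density proportional to $\exp(-\sum_i t_i y_i^2/2)$ on $K$. Then
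\[ \frac{1}{E[Y_1^2]} - \frac{1}{E[Y_2^2]} \ge t_1 - t_2. \]
\end{Lem}

\begin{proof}
Put $J \coloneqq (t_1 - t_2)/2$.
The assertion is that $E[Y_1^2] \le \psi(E[Y_2^2])$ for the concave function $\psi(v) \coloneqq v/(1 + 2Jv)$.
By Jensen's inequality, it suffices to prove it conditionally on $Y_3, \dots, Y_n$.
After attaching independent random signs, we may then assume that $(Y_1,Y_2)$ has density proportional to $\exp(-(t_1y_1^2 + t_2y_2^2)/2)$ on a set $\{|y_1| + |y_2| \le r\}$.

Write $Y_1 = (\xi - \eta)/\sqrt{2}$ and $Y_2 = (\xi + \eta)/\sqrt{2}$; this is the rotation behind the case $n=2$ of \eqref{eq:AV}.
The law of $(\xi,\eta)$ is proportional to $e^{J\xi\eta}\,\nu(d\xi)\nu(d\eta)$, where $\nu$ has density $\exp(-(t_1+t_2)v^2/4)$ on $[-r/\sqrt{2}, r/\sqrt{2}]$.
Let $m \coloneqq E[\xi^2] = E[\eta^2]$ and $q \coloneqq E[\xi\eta]$, so that $E[Y_1^2] = m - q$ and $E[Y_2^2] = m + q$.

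Let $(w_k)_{k \ge 0}$ be proportional to $\sqrt{J^k/k!}\int v^k \nu(dv)$ and normalized by $\sum_k w_k^2 = 1$.
Expanding $e^{J\xi\eta}$ in a power series, we obtain
\[ Jq = \sum_{k \ge 0} k w_k^2, \qquad Jm = \sum_{k \ge 0} \sqrt{(k+1)(k+2)}\, w_k w_{k+2}. \]
The Cauchy--Schwarz inequality gives $(Jm)^2 \le (1 + Jq)Jq$, as in the standard bound on squeezing for a harmonic oscillator.
Hence $q \ge J(m^2 - q^2)$, that is, $1/(m-q) - 1/(m+q) \ge 2J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By conditioning, it suffices to treat constant $\sigma_i$.
With $t_i \coloneqq x^2/\sigma_i^2$,
\[ \frac{P(S_n \le C_n x)}{P(M_n \le x)} = Q(t) \coloneqq \frac{\int_K \exp(-\sum_i t_i y_i^2/2)\,dy}{\prod_i \varphi(t_i)}. \]
If all the $t_i$ are equal, then Proposition \ref{prop:iid} shows that $Q(t) = 1$ for $n = 2$ and $Q(t) > 1$ for $n \ge 3$.
It remains to show that $Q(t) > 1$ when they are not all equal.

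Let $s$ be any minimizer of $Q$ on the cube $[\min_i t_i, \max_i t_i]^n$.
Suppose that two of its coordinates differ, say $s_1 > s_2$.
We can decrease $s_1$ or increase $s_2$ within the cube, so $\partial_1 Q(s) \le 0 \le \partial_2 Q(s)$.
We have $2\,\partial_i \log Q(s) = b(s_i) - E[Y_i^2]$, where $Y$ is as in Lemma \ref{lem:pair} with parameter $s$.
Hence
\begin{equation}\label{eq:kkt}
s_1 - s_2 \le \frac{1}{E[Y_1^2]} - \frac{1}{E[Y_2^2]} \le \frac{1}{b(s_1)} - \frac{1}{b(s_2)}.
\end{equation}
On the other hand, \eqref{eq:eps} gives $z(b' + b^2) = \varepsilon(1 - 3b)/2 > 0$ for $z > 0$.
So $(1/b)' < 1$, which contradicts \eqref{eq:kkt}.
Thus every minimizer has equal coordinates, and $Q(t) > Q(s) \ge 1$.
\end{proof}

Next we prove the two statements on optimality.

\begin{proof}[Proof of Theorem \ref{thm:const}]
We may take the $X_i$ to be standard. The second inequality of \eqref{eq:two} is Proposition \ref{prop:iid}.
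For the first, let $\rho_j(y) \coloneqq G_j(y)/F(y/\sqrt{j+1})^j$.
The function $\rho_1$ is constant.
For $j \ge 2$, by \eqref{eq:G} and \eqref{eq:eps}, the quotient of the derivatives of the numerator and the denominator of $\rho_j$ is a positive multiple of
\[ \rho_{j-1}(y) \left(\frac{\varepsilon(y^2/(j+1))}{\varepsilon(y^2/j)}\right)^{j-1}. \]
The last factor is strictly increasing, because $-(\log\varepsilon)' = (1-b)/2$ is positive and increasing.
By induction and the monotone form of l'H\^opital's rule, $\rho_j$ is strictly increasing for $j \ge 2$.
By \eqref{eq:pn}, the ratio of the densities of $S_n/\sqrt{n}$ and $M_n$ at $x$ is a positive multiple of $\rho_{n-1}(\sqrt{n}\,x)$.
This ratio is therefore strictly increasing, which implies the first inequality.

Let $\sqrt{n} < C < C_n$. Following \cite{Ok}, we look at the two ends.
As $x \to +0$, we have $P(S_n \le Cx)/P(M_n \le x) \to C^n/n! < 1$.
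As $x \to \infty$, a union bound over the signs in $S_n = \max \sum_i \pm Z_i$ gives
\[ P(S_n > Cx) \le 2^{n-1} P(X_1 > Cx/\sqrt{n}) = o(P(M_n > x)). \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:beta}]
If $\beta \le 2$, then $\exp(-x^{\beta/2})$ is completely monotone. So $X_1$ is a scale mixture of half-normal variables \cite[Theorem 2]{ENT}, and Theorem \ref{thm:main} applies.

For every $\beta>0$, as $x \to +0$,
\[ \frac{P(S_n \le C_n x)}{P(M_n \le x)} = \frac{\int_K \exp(-x^{\beta}\sum_i y_i^{\beta})\,dy}{\int_{[0,1]^n} \exp(-x^{\beta}\sum_i y_i^{\beta})\,dy} = 1 + \frac{n(1 - \kappa_n(\beta))}{\beta+1}\,x^{\beta} + O(x^{2\beta}), \]
where
\[ \kappa_n(\beta) \coloneqq (\beta+1)\int_K y_1^{\beta}\,dy = \frac{n!\, C_n^{\beta}}{(\beta+2)\cdots(\beta+n)}. \]
So \eqref{eq:main} fails near $0$ whenever $\kappa_n(\beta) > 1$.
The function $\log\kappa_n$ is strictly convex and vanishes at $0$.
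Since $\kappa_2(2) = 1$, we have $\kappa_2(\beta) > 1$ for all $\beta > 2$.
Moreover, $\kappa_n(3) = 24C_n^3/((n+1)(n+2)(n+3))$.
This equals $6/5$ for $n = 3$. For $n \ge 4$ it is at least $24/e^3 > 1$, since $C_n \ge (n+2)/e$ by Lemma \ref{lem:fact}.
Hence $\kappa_n(\beta) > 1$ for all $\beta \ge 3$ and $n \ge 2$.
\end{proof}

It remains to establish the two auxiliary results. The first is the core of the argument for equal scales.

\begin{Lem}\label{lem:shape}
For every $j \ge 1$, the following hold on $[0,\infty)$.\\
(i) $\lambda_j \ge 2a_j/3$, with strict inequality if $j \ge 2$.\\
(ii) $10\lambda_j' \le \lambda_j^2$. Equivalently, $5H_j H_j'' \ge 4(H_j')^2$.\\
(iii) $2b_j b_j'' > (b_j')^2$. In particular, $\sqrt{b_j}$ is strictly convex.
\end{Lem}

\begin{proof}
Each part is proved by induction on $j$. We write $a$, $\lambda$, $H$ for $a_j$, $\lambda_j$, $H_j$.

(i) By \eqref{eq:b0} and \eqref{eq:rec}, $\lambda_1 = 1/2 - b_1 \ge 1/3$.
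Let $j \ge 2$. Then $\lambda(0) = 2/((j+1)(j+2)) \ge a$.
Differentiating the second formula of \eqref{eq:rec}, we obtain
\[ 2z\lambda' = 2(a - \lambda) + H_{j-1}\lambda_{j-1} - H\lambda. \]
Suppose that $z > 0$ is the first point at which $\lambda = 2a/3$.
At this point $\lambda' \le 0$, $2(a-\lambda) = \lambda$, and $\lambda_{j-1} \ge 2a_{j-1}/3 > \lambda$.
Hence $2z\lambda' > \lambda(1 + H_{j-1} - H) = z\lambda^2/2 > 0$, a contradiction.

(ii) Let $u \coloneqq \lambda^2 - 10\lambda'$.
Then $H' = -H\lambda/2$ and $H'' = H(\lambda^2/5 + u/20)$, which shows the equivalence.
We differentiate the second formula of \eqref{eq:rec} twice and substitute $\lambda' = (\lambda^2 - u)/10$. This gives
\begin{align}
-H_{j-1}' &= \frac{\lambda}{2}\left(H + 2 - \frac{2a}{\lambda} + \frac{z\lambda}{5}\right) - \frac{zu}{10}, \label{eq:H1}\\
H_{j-1}'' &= \frac{\lambda^2}{5}\left(H - 1 - \frac{z\lambda}{10}\right) + \left(\frac{H}{20} + \frac{1}{5} + \frac{z\lambda}{50}\right)u + \frac{zu'}{10}. \label{eq:H2}
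\end{align}

Let $j = 1$. Then $H_0 = 0$ and $H \le H(0) = 1$.
So \eqref{eq:H2} shows that $u(0) = 0$, and that $u' > 0$ at every $z > 0$ where $u \le 0$.
Hence $u$ cannot have a negative minimum on any interval $[0,z_1]$, and $u \ge 0$.

Let $j \ge 2$, and suppose that $z \ge 0$ is the first point at which $u \le 0$.
Then $zu = 0$ and $zu' \le 0$ at this point.
We have $a < 3\lambda/2$ by (i), and $H_{j-1}'' > 0$ by the induction hypothesis.
So \eqref{eq:H2}, \eqref{eq:rec} and \eqref{eq:H1} give
\[ 0 < H_{j-1}'' \le \frac{\lambda^2}{5}\left(H - 1 - \frac{z\lambda}{10}\right), \qquad 0 < H_{j-1} \le H - 1 + \frac{z\lambda}{2}, \]
\[ -H_{j-1}' > \frac{\lambda}{2}\left(H - 1 + \frac{z\lambda}{5}\right) > 0. \]
By the inequality of arithmetic and geometric means,
\[ 5H_{j-1}H_{j-1}'' \le \lambda^2\left(H - 1 + \frac{z\lambda}{5}\right)^2 < 4(H_{j-1}')^2, \]
contrary to the induction hypothesis.

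(iii) Let $w \coloneqq 2b_j b_j'' - (b_j')^2$, and suppose that $z \ge 0$ is the first point at which $w \le 0$.
From now on all functions are evaluated at this point, where also $zw' \le 0$.
Let $s \coloneqq -b_j'/b_j > 0$, and for a smooth function $g$ put
\[ \mathcal{T}g \coloneqq 2g'' + 2sg' + s^2 g. \]
We have $\mathcal{T}b_0 = 0$. For $j \ge 2$, the induction hypothesis gives $\mathcal{T}b_{j-1} \ge (b_{j-1}' + sb_{j-1})^2/b_{j-1} \ge 0$.
Hence, by \eqref{eq:rec},
\begin{equation}\label{eq:T}
\mathcal{T}b_j + \mathcal{T}\lambda = s^2 a + \mathcal{T}b_{j-1} > 0.
\end{equation}

Let $N \coloneqq -H' = b_j + zb_j' = H\lambda/2 > 0$ and $A \coloneqq -N'/N = \lambda/2 - \lambda'/\lambda$.
Direct differentiation, using $w' = 2b_j b_j'''$ and $\lambda = 2N/H$, shows that
\[ \mathcal{T}b_j = \frac{w}{b_j} \le 0, \qquad \mathcal{T}N = \frac{(3 + zs)w + zw'}{b_j} \le 0, \]
\[ \mathcal{T}\lambda = \frac{2\,\mathcal{T}N}{H} + \lambda^2(\lambda + s - 3A). \]
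By (ii), $\lambda \le 5A/2$.
Since $w \le 0$, we have $b_j'' \le s^2 b_j/2$, and so
\[ -N' = 2sb_j - zb_j'' \ge 2sb_j(1 - zs) = 2sN. \]
This means that $s \le A/2$.
Hence $\lambda + s \le 3A$ and $\mathcal{T}\lambda \le 0$, which contradicts \eqref{eq:T}.
\end{proof}

\begin{Lem}\label{lem:fact}
For $n \ge 4$, we have $n(n+5)/e^2 \le C_n^2 \le (n+1)(8n+17)/50$.
\end{Lem}

\begin{proof}
For $4 \le n \le 7$, see Table \ref{tab}.
Let $n \ge 8$. By Stirling's formula,
\[ \log(2\pi n) < n\log\frac{e^2C_n^2}{n^2} < \log(2\pi n) + \frac{1}{48}. \]
For the lower bound we need $t\log(1 + 5/t) \le \log(2\pi t)$ for $t \ge 8$.
At $t = 8$, the number $3.9$ lies between the two sides. For $t \ge 8$, the derivative of the left-hand side is at most $25/(2t(t+5)) < 1/t$.

For the upper bound, since $t\log(1 + p/t)$ increases in $t$ for $p>0$,
\begin{align*}
n\log\frac{e^2(n+1)(8n+17)}{50n^2} &\ge n\log\frac{4e^2}{25} + 8\log\frac{9}{8} + 8\log\frac{81}{64}\\
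&> 0.167\,n + 2.8 .
\end{align*}
The last expression exceeds $\log(2\pi n) + 1/48$ at $n = 8$ and grows faster from there on.
\end{proof}

\begin{table}[h]
\centering
\begin{tabular}{|c|cccc|}
\hline
$n$ & 4 & 5 & 6 & 7 \\
\hline
$n(n+5)/e^2$ & 4.872 & 6.767 & 8.932 & 11.37 \\
$C_n^2$ & 4.899 & 6.787 & 8.963 & 11.42 \\
$(n+1)(8n+17)/50$ & 4.9 & 6.84 & 9.1 & 11.68 \\
\hline
\end{tabular}
\medskip
\caption{The first cases of Lemma \ref{lem:fact}. The last row is exact and the other two are rounded.}\label{tab}
\end{table}

\begin{Rem}
(i) Integrating \eqref{eq:two}, we obtain $n^{p/2} < E[S_n^p]/E[M_n^p] < (n!)^{p/n}$ for i.i.d.\ half-normal variables, all $n \ge 3$ and all $p > 0$.
For $n = 3$ and $p = 2$, the ratio must lie between $3$ and $6^{2/3} \approx 3.30$.
Okamura \cite[Remark 2.4]{Ok} computed it to be about $3.24$ and noted how close it is to $6^{2/3}$.

(ii) For a fixed $n \ge 3$, Theorem \ref{thm:beta} shows that \eqref{eq:main} holds for $\beta \le 2$ and fails for $\beta \ge 3$.
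Its proof shows that $\kappa_n(\beta) \le 1$ is necessary for \eqref{eq:main}.
We do not know whether this condition is also sufficient, as it is for $n = 2$.
\end{Rem}

\begin{thebibliography}{9}

\bibitem{Al} H. Alzer. On some inequalities for the incomplete gamma function. \emph{Math. Comp.}, 66:771--778, 1997.

\bibitem{AV} B. C. Arnold and J. A. Villasenor. On a characteristic property of the half-normal distribution. \emph{Sankhy\=a, Ser. A}, 88(1):192--200, 2026.

\bibitem{ENT} A. Eskenazis, P. Nayar, and T. Tkocz. Gaussian mixtures: entropy and geometric inequalities. \emph{Ann. Probab.}, 46(5):2908--2945, 2018.

\bibitem{Go} H. J. Godwin. On the distribution of the estimate of mean deviation obtained from samples from a normal population. \emph{Biometrika}, 33:254--256, 1945.

\bibitem{Ok} K. Okamura. A remark on the comparison of the sum and the maximum of positive random variables. arXiv:2604.10395, 2026.

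\bibitem{PS} G. P\'olya and G. Szeg\H{o}. \emph{Problems and Theorems in Analysis II}. Springer, 1976.

\bibitem{SS} G. Schechtman and M. Schmuckenschl\"ager. A concentration inequality for harmonic measures on the sphere. In \emph{Geometric Aspects of Functional Analysis (Israel, 1992--1994)}, Oper. Theory Adv. Appl. 77, pages 255--273. Birkh\"auser, 1995.

\end{thebibliography}

\end{document}
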